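# One spare parameter overcomes model simplifications, at an exponential price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplified model can sometimes return the same predictive posterior as a high fidelity model if the covariances used to calibrate it are changed. For linear Gaussian problems with $n$ measurements and $k$ predictions, Mathews and Vial achieved this with $n+k$ parameters and left over constrained models open. This paper determines how far that count can be lowered. Exact compensation is possible precisely when a certain matrix pencil has a leading coefficient of full rank and only semisimple zeros, all in $(0,1)$. For almost every simplification to be compensated, the required number of parameters is then $k+1$ if the data error covariance is unrestricted, $2k$ if it may only be inflated, and $n+k$ if it must stay diagonal. The smallest count has a price. In an explicit benchmark, a model spanned by $k+s$ prior samples must understate some data error variance by a factor $(2+\sqrt3)^{k/s}$, up to powers of $k/s$. The base is shown to be sharp, and the lower bound is extended to nearly optimal conservative schemes. Finally, for independent measurements and models spanned by prior samples, reweighting the data has a phase transition at $(1-\frac1{2k})n$ parameters.

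## 1 Introduction

Models of environmental systems are often calibrated with far fewer parameters than measurements. The omitted detail still affects the data and the predictions, so standard Bayesian calibration can be biased and overconfident. A modeller who cannot change the simulator can still change three covariances: those of the prior, the data errors and the prediction errors.

Mathews and Vial [12] wrote down the equations that these covariances must satisfy to reproduce the posterior of a high fidelity reference model. They solved the equations, by changing the prior, when the simplified model retains the rank of the combined data and prediction matrix. In general this takes one parameter for every measurement and every prediction. Among their open problems is whether an optimal, or at least conservative, result can be obtained for over constrained models.

This paper solves the equations without that rank condition, and proves lower bounds that limit any further improvement.

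### 1.1 Related Work

Representing model error by additional noise is the basis of model discrepancy methods [9] and the approximation error approach [8]. The added term inflates the data error covariance. Schneider and Helin [16] have recently optimized the noise mean and covariance for a given surrogate and prior, minimizing the expected divergence between parameter posteriors. The concern here is instead when the error in the predictive posterior can be removed completely.

Goal oriented inference [10, 18] chooses the reduced space using the reference model. In particular, Lemma 2.2 of Spantini et al. [18] gives an exact model with $k$ parameters and inflated noise, for one specially constructed simplification. Error bounds for likelihood informed reductions are given in [11]. In the present paper, as in [12], the simplification is prescribed and only the covariances are chosen.

Several tools are borrowed. The symmetry condition in Proposition 1 is a relative of the conditions of Cohen [3] and Rao [15] for admissible linear estimators. The main construction uses Wonham's pole placement theorem [20].

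Pole placement with few inputs is known to be badly conditioned [7, 13]. For Lyapunov equations, Mullhaupt and Riedel [14] proved bounds exponential in the ratio of states to inputs for structured matrices, and reported simulations for Gaussian ones. Their device of controlling a few small singular values through a determinant also appears in the proof of Proposition 4. Proposition 5 uses strong convergence of Gaussian matrices [1, 17], and Proposition 6 uses the theorem of Wendel and Cover [4, 19].

### 1.2 Approach and Contributions

The equations of [12] are nonlinear in the covariances, but a change of variables makes them linear matrix inequalities. The remaining difficulty is that two $k\times k$ matrices must be symmetric at once. Parameters beyond the first $k$, called *spare* parameters, act as control inputs that can enforce this symmetry.

Section 2 defines the problem. Section 3 gives a necessary and sufficient condition for exact compensation and derives the following counts, each of which is optimal.

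| Permitted data error covariance | Parameters needed for almost every simplification to be compensated |
|---|---|
| Any | $k+1$ |
| Inflated, or understated by a bounded factor | $2k$ |
| Diagonal | $n+k$ |

The first two counts do not depend on the amount of data. Section 4 finds the price of working between them for a random simplification. Section 5 treats diagonal covariances for a random simplification, and Section 6 discusses limitations. Appendix A contains a small example, and the proofs follow it.

## 2 Problem Definition

The reference model is
$$d=Gx+e_d\in\mathbb R^n,\qquad p=Yx+e_p\in\mathbb R^k .$$
Here $x\in\mathbb R^{D}$, $e_d$ and $e_p$ are independent zero mean Gaussian vectors with covariances $\Sigma_x\succ0$, $\Sigma_d\succ0$ and $\Sigma_p\succeq0$. The posterior of $p$ is $N(Kd,P)$, where
$$K=Y\Sigma_xG^T(G\Sigma_xG^T+\Sigma_d)^{-1},\qquad P=(Y-KG)\Sigma_xY^T+\Sigma_p. \tag{1}$$
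The matrix $K$ is called the gain. Since $P$ is the covariance of $p-Kd$,
$$P=S_0+V_0+\Sigma_p,\qquad S_0=(Y-KG)\Sigma_x(Y-KG)^T,\quad V_0=K\Sigma_dK^T. \tag{2}$$

A simplification with $m\le D$ parameters is a matrix $C\in\mathbb R^{D\times m}$. The simplified simulator has data matrix $\tilde G=GC$ and prediction matrix $\tilde Y=YC$. Vertical stacking is written $[A;B]$, and $Z=[G;Y]$.

**Definition 1 (Scheme).** A scheme for $C$ is a triple of covariances $\hat\Sigma_v\succeq0$, $\hat\Sigma_d\succ0$, $\hat\Sigma_p\succeq0$. Its posterior is $N(\hat Kd,\hat P)$, obtained by substituting $(\tilde G,\tilde Y,\hat\Sigma_v,\hat\Sigma_d,\hat\Sigma_p)$ for $(G,Y,\Sigma_x,\Sigma_d,\Sigma_p)$ in (1). The scheme is *exact* if $\hat K=K$ and $\hat P=P$.

**Definition 2 (Tight Scheme).** For $\delta\ge0$, a scheme is *$\delta$-tight* if
$$P+(\hat K-K)(G\Sigma_xG^T+\Sigma_d)(\hat K-K)^T\preceq\hat P\preceq(1+\delta)P. \tag{3}$$

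The left inequality is the definition of a conservative scheme in [12]. The right one excludes schemes that are conservative merely because they are uninformative. A scheme is $0$-tight if and only if it is exact.

**Assumption 1.** The matrix $[KG;Y]$ has rank $2k$.

This holds, for example, if $Z$ has full row rank and every nonzero combination of the predictions is correlated with the data. It implies that $K$ has rank $k$ and that $S_0,V_0,P\succ0$. The question can now be stated.

*Which simplifications admit an exact or tight scheme, how few parameters can they have, and how much must the data error covariance be distorted?*

## 3 Exact Compensation

### 3.1 Attainable Posteriors

The first step replaces the prior and data error covariances by a single $m\times k$ matrix.

**Proposition 1 (Change of Variables).** Let $\hat K\in\mathbb R^{k\times n}$ have rank $k$. Call $U\in\mathbb R^{m\times k}$ *feasible for $\hat K$* if
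$$T=\tilde YU\quad\text{and}\quad V=\hat K\tilde GU\quad\text{are symmetric, with}\quad 0\prec V\prec T. \tag{4}$$

1. If a scheme has gain $\hat K$, then some feasible $U$ satisfies
$$\tilde GU=\hat\Sigma_d\hat K^T,\qquad \hat P=T+\hat\Sigma_p. \tag{5}$$
2. Conversely, let $U$ be feasible and let $\hat\Sigma_d\succ0$ satisfy $\tilde GU=\hat\Sigma_d\hat K^T$. Then some prior $\hat\Sigma_v\succ0$ gives the gain $\hat K$ and the covariance $T+\hat\Sigma_p$.
3. If $U$ is feasible, $B\succeq0$ and $\hat KB\hat K^T\prec V$, then such a $\hat\Sigma_d$ exists with $\hat\Sigma_d\succ B$.

See Appendix B for a proof.

Positive multiples of a feasible matrix are feasible. One can therefore arrange that $T\preceq P$ and set $\hat\Sigma_p=P-T$. Taking $B=0$ shows that an exact scheme exists if and only if some $U$ is feasible for $K$.

**Definition 3 (Zeros).** Let $H(\lambda)=K\tilde G-\lambda\tilde Y$. A number $\lambda\in\mathbb C$ is a *zero* of the simplification if $y_0^TH(\lambda)=0$ for some $y_0\ne0$. It is *semisimple* if for no such $y_0$ does $y_1^TH(\lambda)=y_0^T\tilde Y$ have a solution $y_1$.

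**Proposition 2 (Existence of an Exact Scheme).** A simplification admits an exact scheme if and only if $\tilde Y$ has rank $k$ and every zero is semisimple and lies in the real interval $(0,1)$.

See Appendix C for a proof.

When $m=k$, the condition says that $K\tilde G\tilde Y^{-1}$ is diagonalizable with eigenvalues in $(0,1)$. This is restrictive. When $m>k$, the pencil is rectangular and typically has no zeros at all.

### 3.2 Number of Parameters

Call $m$ *sufficient* for a class of schemes if Lebesgue almost every $C\in\mathbb R^{D\times m}$ admits an exact scheme in that class.

**Proposition 3 (Optimal Parameter Counts).**

1. For unrestricted schemes, $m$ is sufficient if and only if $m\ge k+1$.
2. Fix $0<\theta\le1$. For schemes with $\hat\Sigma_d\succeq\theta\Sigma_d$, $m$ is sufficient if and only if $m\ge2k$. In that case one can take $\hat\Sigma_d\succ\Sigma_d$ and $\hat\Sigma_p=\Sigma_p$.
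3. Suppose $\Sigma_d$ is diagonal, $Z$ has full row rank and $K$ has no zero column. For schemes with diagonal $\hat\Sigma_d$, $m$ is sufficient if and only if $m\ge n+k$.

Below each threshold, compensation fails on a nonempty open set of simplifications.

See Appendix D for a proof.

### 3.3 Summary

Being over constrained does not prevent exact compensation. For a single prediction, almost every model with two parameters can be made exact by changing the prior and inflating the data errors, however many measurements there are. The improvement over [12] depends on allowing correlated data errors. Without them, the count $n+k$ cannot be lowered.

## 4 The Price of Few Spare Parameters

An open set of failures could have very small probability. This section shows that the obstruction between $k+1$ and $2k$ parameters also affects typical simplifications.

### 4.1 A Benchmark Problem

**Definition 4 (Ensemble).** An ensemble of size $m$ is a simplification whose columns are $m$ independent draws from the prior $N(0,\Sigma_x)$.

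The benchmark consists of $k$ independent sites. At each site, the prediction is a measured quantity plus an unmeasured one. With $k\times k$ blocks,
$$\Sigma_x=\operatorname{diag}(6I,3I),\quad G=[I\ \ 0],\quad Y=[I\ \ I],\quad \Sigma_d=2I,\quad\Sigma_p=0. \tag{6}$$
Then $K=\frac34I$ and $P=\frac92I$.

**Definition 5 (Noise Factor).** The noise factor $\theta_\delta(C)$ is the supremum of all $\theta>0$ for which some $\delta$-tight scheme has $\hat\Sigma_d\succeq\theta\Sigma_d$. It is zero if no $\delta$-tight scheme exists.

Every $\delta$-tight scheme thus assigns to some combination of the measurements at most $\theta_\delta(C)$ times its true error variance. Throughout, let
$$\rho=2+\sqrt3 .$$

### 4.2 Performance

**Proposition 4 (Lower Bound on the Distortion).** For each $\eta\in(0,1)$ there is a constant $A$ with the following property. Let $C$ be an ensemble of size $k+s$ for (6), with $s\ge0$ and $\delta\ge0$ not both zero. Put
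$$h=\frac{k}{s+A\lceil k\sqrt\delta\,\rceil}.$$
If $h\ge A$, then with probability at least $1-\eta$,
$$\theta_\delta(C)\le h^{A}\rho^{-h}.$$

See Appendix E for a proof.

With one spare parameter, an exact scheme exists almost surely. With probability $1-\eta$, however, every such scheme understates an error variance by a factor of at least $k^{-A}\rho^k$.

Settling for a conservative result does not remove the obstruction. The bound is below one when $s/k$, $\delta$ and $1/k$ are smaller than a constant depending only on $\eta$. In that range no scheme that only inflates the data errors is $\delta$-tight, however its three covariances are optimized.

**Proposition 5 (Matching Construction).** There is an absolute constant $c>0$ with the following property. Fix an integer $h\ge2$, let $k=hs$, and let $C$ be an ensemble of size $k+s$ for (6). With probability tending to one as $s\to\infty$,
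$$\theta_0(C)\ge c\,h^{-12}\rho^{-h}.$$

See Appendix F for a proof.

### 4.3 Summary

When $k/s$ is a fixed large integer and $k\to\infty$, the price of exactness is $\rho^{k/s}$ up to powers of $k/s$. The same holds for arbitrarily over constrained versions of the benchmark. Indeed, by Proposition 1, $\theta_0$ depends only on $K\tilde G$, $\tilde Y$, $V_0$ and $P$. These are unchanged if each measurement is replaced by $r$ replicates with error variance $2r$.

With no spare parameter, exact compensation is almost always impossible at any price. Proposition 2 then requires a square Gaussian pencil to have only real eigenvalues, which has probability $(e/4)^{k^2/4+o(k^2)}$ [2, 6].

## 5 Compensation by Reweighting

Calibration software often accepts only one weight per measurement, which corresponds to a diagonal $\hat\Sigma_d$. For ensembles this gives a saving over $n+k$ parameters, but the saving shrinks as predictions are added. Write $\mathrm{Bin}(N)$ for the number of heads in $N$ fair coin tosses.

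**Proposition 6 (Threshold for Reweighting).** Suppose $\Sigma_d$ and $G\Sigma_xG^T$ are diagonal, $Z$ has full row rank, and every $k$ columns of $K$ are linearly independent. Let $\pi_m$ be the probability that an ensemble of size $m<n$ admits an exact scheme with diagonal $\hat\Sigma_d$. Then
$$\Pr\{\mathrm{Bin}(n)\ge k(n+k-m)\}\ \le\ \pi_m\ \le\ \Pr\{\mathrm{Bin}(n-1)\ge k(n-m)\}.$$
In particular, let $k$ be fixed, $n\to\infty$ and $m/n\to\beta$. Then $\pi_m\to1$ if $\beta>1-\frac1{2k}$, and $\pi_m\to0$ if $\beta<1-\frac1{2k}$.

See Appendix G for a proof.

## 6 Discussion and Conclusions

Under Assumption 1, the compensation equations of [12] are solvable exactly under the condition of Proposition 2. When correlated data errors are permitted, the required size of a model is set by the number of predictions alone. The count $2k$ is the more useful one, since it needs only inflation. Counts close to $k$ can force the modeller to treat some data as exponentially more accurate than they are.

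Several matters remain open.

* **Access to the reference model.** Like the compensated prior of [12], the constructions use the reference model, here through $K$ and $P$. They identify what tuning can achieve, and do not provide a way to tune without that information. The lower bounds hold even when it is available.
* **Other regimes.** The construction in Proposition 5 is proved only for fixed $k/s$. The dependence on $\delta$ in Proposition 4 is not claimed to be sharp.
* **Nonlinear simulators.** All of the results concern linear Gaussian models.

## Appendix A. Example: A Homogeneous Aquifer

The aquifer example of [12] has $n=k=1$ and $\Sigma_d=0.01$, and is compensated there with two conductivity zones. The compensated prior printed in [12] gives $K\approx1.217$ and $P\approx0.396$.

Merge the two zones into one. Then $\tilde G=-\ln10$ and $\tilde Y=-2\ln10$, so the only zero is $K/2\approx0.609$. By Proposition 2, the homogeneous model can be made exact. Taking $T=P$ in Proposition 1 gives
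$$\hat\Sigma_v\approx0.0477,\qquad\hat\Sigma_d\approx0.163,\qquad\hat\Sigma_p=0 .$$

If the single parameter is instead the boundary head, then $\tilde G=\tilde Y=1$. The zero is now $K>1$, and no choice of covariances is exact.

## Appendix B. Proof of Proposition 1

Put $E=\tilde Y-\hat K\tilde G$. Rearranging (1), a scheme has gain $\hat K$ if and only if
$$\hat\Sigma_d\hat K^T=\tilde G\hat\Sigma_vE^T, \tag{7}$$
and in that case $\hat P=E\hat\Sigma_v\tilde Y^T+\hat\Sigma_p$.

For part (1), take $U=\hat\Sigma_vE^T$. Then $V=\hat K\hat\Sigma_d\hat K^T\succ0$ and $T-V=E\hat\Sigma_vE^T\succeq0$. If $a^T(T-V)a=0$, then $Ua=0$, so $Va=0$ and $a=0$. Hence $U$ is feasible. Also $E\hat\Sigma_v\tilde Y^T=T^T=T$, which gives (5).

For part (2), write $\Pi_{\mathcal X}$ for the orthogonal projector onto a subspace $\mathcal X$. Let $S=EU=T-V\succ0$ and
$$\hat\Sigma_v=US^{-1}U^T+\Pi_{\ker E}.$$
Then $\hat\Sigma_vE^T=U$, so (7) holds and $\hat P=T+\hat\Sigma_p$. A null vector of $\hat\Sigma_v$ has the form $E^Ta$ with $U^TE^Ta=Sa=0$. Thus $\hat\Sigma_v\succ0$.

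For part (3), let $R=\tilde GU-B\hat K^T$, so that $\hat KR=V-\hat KB\hat K^T\succ0$. Set
$$\hat\Sigma_d=B+R(\hat KR)^{-1}R^T+\Pi_{\ker\hat K}.$$
The same argument gives $\hat\Sigma_d\hat K^T=\tilde GU$ and $\hat\Sigma_d\succ B$. ∎

## Appendix C. Proof of Proposition 2

Suppose $U$ is feasible for $K$. Then $\tilde Y$ has rank $k$ and $H(\lambda)U=V-\lambda T$. If $y_0^TH(\lambda)=0$ with $y_0\neq0$, then
$$\lambda=\frac{y_0^TV\bar y_0}{y_0^TT\bar y_0}\in(0,1),$$
and so $(V-\lambda T)\bar y_0=0$. If also $y_1^TH(\lambda)=y_0^T\tilde Y$, multiplying by $U\bar y_0$ gives $0=y_0^TT\bar y_0$, which is impossible. This proves necessity.

For sufficiency, choose an invertible matrix $[R\ \ N]$ with $\tilde Y[R\ \ N]=[I\ \ 0]$. Put $A=K\tilde GR$ and $B=K\tilde GN$, so that
$$H(\lambda)[R\ \ N]=[A-\lambda I\ \ B]. \tag{8}$$
In a basis adapted to the span of the columns of $B,AB,A^2B,\dots$, these matrices take the form
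$$A=\begin{bmatrix}A_c&*\\0&A_u\end{bmatrix},\qquad B=\begin{bmatrix}B_c\\0\end{bmatrix},$$
with $(A_c,B_c)$ controllable. Either block may be empty.

Padding a left eigenvector of $A_u$ with zeros shows that each eigenvalue of $A_u$ is a zero. A left Jordan chain of $A_u$ would in the same way contradict semisimplicity. Hence $A_u$ is diagonalizable with eigenvalues in $(0,1)$.

Wonham's theorem [20] states that, for a real controllable pair, every real monic polynomial of the appropriate degree is the characteristic polynomial of $A_c+B_cF_c$ for some real $F_c$. Choose one with distinct roots in $(0,1)$ that avoid the eigenvalues of $A_u$. This gives a real $F$ with
$$A+BF=X\Lambda X^{-1},$$
where $X$ is real and $\Lambda$ is diagonal with entries in $(0,1)$. The matrix $U=(R+NF)XX^T$ then has $T=XX^T$ and $V=X\Lambda X^T$, so it is feasible. ∎

## Appendix D. Proof of Proposition 3

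By Assumption 1, the linear map $C\mapsto[K\tilde G;\tilde Y]$ is onto $\mathbb R^{2k\times m}$. Preimages of null sets are therefore null, and preimages of nonempty open sets are nonempty and open.

**Part (1).** Let $m\ge k+1$ and fix $\tilde Y$ of rank $k$. The map $K\tilde G\mapsto(A,B)$ in (8) is a linear bijection, and $B$ has at least one column. Almost every such pair is controllable. Then $[A-\lambda I\ \ B]$ has full row rank for all $\lambda$, so there are no zeros. Fubini's theorem and Proposition 2 give sufficiency.

If $m<k$, then $\tilde Y$ cannot have rank $k$. If $m=k$, every pair $(K\tilde G,\tilde Y)$ near $(-I,I)$ has its zeros near $-1$.

**Part (2).** If $m\ge2k$, then $[K\tilde G;\tilde Y]$ has full row rank for almost every $C$. Using (2), solve for $U$ with $V=V_0+\frac12S_0$ and $T=V_0+S_0$. Proposition 1 with $B=\Sigma_d$ and $\hat\Sigma_p=\Sigma_p$ gives the scheme.

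If $m\le2k-1$, choose $C_0$ such that $[KGC_0;YC_0]$ has full column rank and the first row of $YC_0$ vanishes. Suppose that simplifications $C_i\to C_0$ admit exact schemes with $\hat\Sigma_d\succeq\theta\Sigma_d$. By (5), their feasible matrices $U_i$ satisfy
$$\theta V_0\preceq V_i\preceq T_i\preceq P .$$
Full column rank at $C_0$ makes the $U_i$ bounded. A limit point $U$ satisfies $YC_0U\succeq\theta V_0\succ0$, although its first row is zero. So compensation fails throughout a neighbourhood of $C_0$.

**Part (3).** If $m\ge n+k$, then $ZC$ has full row rank for almost every $C$. Proposition 3 of [12] then gives an exact scheme with both error covariances unchanged.

Let $m<n+k$ and $J=[\tilde G;\tilde Y-K\tilde G]$. The map $C\mapsto J$ is onto $\mathbb R^{(n+k)\times m}$. Choose $a_0$ such that $K^Ta_0$ has no zero entry. Choose $J_0$ of rank $m$ with columns orthogonal to $[K^Ta_0;a_0]$.

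Every $J$ near $J_0$ has its columns orthogonal to a nearby vector $[b;a]$, for which $b_i(K^Ta)_i>0$ for all $i$. An exact scheme with diagonal $\hat\Sigma_d$ would give, by (4) and (5),
$$0=[b;a]^TJUa=b^T\hat\Sigma_dK^Ta+a^T(T-V)a>0 .$$
This is a contradiction. ∎

## Appendix E. Proof of Proposition 4

The proof compares two averages of a log determinant. A feasible matrix forces the determinant to have all its roots in $(-1,1)$, which makes the average small. Gaussianity makes it large, unless a few singular values are extremely small.

**Standard facts.** For $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [5]. For an $l\times m$ standard Gaussian matrix $\Gamma$ with $l\le m$, $\det\Gamma\Gamma^T$ is distributed as a product of independent $\chi^2_j$ variables, $j=m-l+1,\dots,m$. If $m\ge l+2$, then $\mathbb E\operatorname{tr}(\Gamma\Gamma^T)^{-1}=l/(m-l-1)$.

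Let $\omega$ be the arcsine probability measure on $[-1,1]$. Then
$$\int\log|t-z|\,d\omega(t)=\log\frac{|z+\sqrt{z^2-1}|}{2},$$
taking the branch of larger modulus. For $\mu\in[-1,1]$ this gives
$$\int\log|t-\mu|\,d\omega=-\log2,\qquad \int\tfrac12\log(t^2+\tfrac12)\,d\omega=\log\frac{\sqrt\rho}2. \tag{9}$$
Also $\omega([\mu-u,\mu+u])\le\frac2\pi\arcsin\sqrt u\le\sqrt u$ for $u\le1$. Hence
$$\int\log_+\frac{h^{-2}}{|t-\mu|}\,d\omega\le\int_0^{h^{-2}}\frac{du}{\sqrt u}=\frac2h. \tag{10}$$

**Step 1: normalization.** Define
$$X_0=\frac{\tilde Y}{3\sqrt k},\qquad X_1=\frac{\sqrt2\,(2K\tilde G-\tilde Y)}{3\sqrt k},\qquad W(t)=\frac{X_1}{\sqrt2}-tX_0. \tag{11}$$
By (6), all entries of $X_0$ and $X_1$ are independent $N(0,1/k)$ variables.

Take $A\ge120/\eta$ and put $\epsilon=4\lceil k\sqrt\delta\rceil/k$. The hypothesis $h\ge A$ gives
$$k\ge h,\qquad s\le k/120,\qquad 4\sqrt\delta\le\epsilon\le 1/(10h).$$
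For $A$ large, the singular values of $[X_0;X_1]$ lie in $[\frac13,3]$ with probability at least $1-\eta/3$. Steps 1 to 4 work on this event, on which $\|W(t)\|\le4$ for $|t|\le1$.

Consider any $\delta$-tight scheme with $\hat\Sigma_d\succeq\theta\Sigma_d$. By (3), $\|\hat K-K\|\le\frac34\sqrt\delta\le\frac38$, so $\hat K$ is invertible. Proposition 1 gives a feasible $U$ with
$$\tfrac9{32}\theta I\preceq V\prec T\preceq\tfrac{45}8I .$$
The condition number $\kappa$ of $T$ therefore satisfies $\kappa\le20/\theta$. It remains to bound $\kappa$ from below.

Put $\Delta=\frac43(\hat K-K)W(-1)$. Then $\|\Delta\|\le\epsilon$. Since $\tilde G=2\sqrt k\,W(-1)$,
$$W(t)+\Delta=\frac{2\hat K\tilde G-(1+t)\tilde Y}{3\sqrt k}.$$
Let $O\in\mathbb R^{m\times k}$ have orthonormal columns spanning the range of $U$, and let $M=2VT^{-1}-I$. Then
$$N(t):=(W(t)+\Delta)O=(M-tI)X_0O. \tag{12}$$
The matrix $T^{-1/2}MT^{1/2}$ is symmetric, with eigenvalues $\mu_1,\dots,\mu_k\in(-1,1)$.

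**Step 2: upper bound on the average.** For a $k\times m$ matrix $B$, write $\mathcal V(B)=\frac12\log\det BB^T$. By (9), (12) and $OO^T\preceq I$,
$$\int\log|\det N(t)|\,d\omega\le-k\log2+\mathcal V(X_0). \tag{13}$$

**Step 3: the large singular values.** Let $\sigma_i$ and $\tau_i$ be the singular values of $W(t)$ and $N(t)$, in increasing order. Define
$$\nu(t)=\#\{i:\sigma_i\le2\epsilon\},\qquad r(t)=\min(k,s+\nu(t)),\qquad\Psi(t)=\sum_i\min(1,2\epsilon/\sigma_i).$$
The matrices $WW^T$ and $WOO^TW^T$ differ by rank at most $s$. Interlacing and Weyl's inequality give $\tau_{i+s}\ge\sigma_i-\epsilon$.

For $\nu<i\le k-s$, it follows that $\log\tau_{i+s}\ge\log\sigma_i-2\epsilon/\sigma_i$. The other $r$ values $\sigma_i$ are at most $4$. Hence
$$\sum_{i>r}\log\tau_i\ge\mathcal V(W(t))-r\log4-\Psi(t). \tag{14}$$

**Step 4: the small singular values.** Let $t\in[-1,1]$ differ from all the $\mu_j$. For $y\in\mathbb R^k$ put $z=ON(t)^{-1}y$. By (11) and (12),
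$$X_0z=(M-tI)^{-1}y,\qquad X_1z=\sqrt2\,(y-\Delta z+tX_0z).$$
Substituting into $\|z\|/3\le\|X_0z\|+\|X_1z\|$ and absorbing the term containing $\Delta$ gives
$$\|N(t)^{-1}y\|\le8\|(M-tI)^{-1}y\|+5\|y\| .$$

Let $g_1\le\dots\le g_k\le2$ be the distances $|t-\mu_j|$ in increasing order. The $i$th largest singular value of $(M-tI)^{-1}$ is at most $\sqrt\kappa/g_i$. By the min-max principle, $1/\tau_i\le18\sqrt\kappa/g_i$. Therefore
$$\sum_{i\le r}\log\tau_i\ge-r\log(18h^2\sqrt\kappa)-\sum_{j=1}^k\log_+\frac{h^{-2}}{|t-\mu_j|}. \tag{15}$$

Add (14) and (15), integrate against $\omega$, and use (9), (10) and (13). With a bar denoting the $\omega$-average,
$$\frac k2\log\rho\le\bar r\log(72h^2\sqrt\kappa)+\frac{2k}h+\bar\Psi+|\xi|, \tag{16}$$
where
$$\xi=\int\mathcal V\Big(W(t)\big/\sqrt{t^2+\tfrac12}\Big)d\omega-\mathcal V(X_0).$$
The quantities $\bar r$, $\bar\Psi$ and $\xi$ do not depend on the scheme.

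**Step 5: the random terms.** For every $t$, the matrix $W(t)/\sqrt{t^2+1/2}$ has the law of $X_0$. The variance of $\log\chi_j^2$ is the trigamma value $\psi'(j/2)\le6/j$. Since $k/h\ge1$,
$$\mathbb E|\xi|\le\sqrt{6(1+\log k)}\le3\frac kh(1+\log h).$$

Next let $u\ge1/k$ and $j=\lceil uk\rceil+1$. If $j<k$, delete $j$ rows of $W(t)$ to obtain $W'$. Interlacing gives
$$\mathbb E\,\#\{i:\sigma_i\le u\}\le j+u^2\,\mathbb E\operatorname{tr}(W'W'^T)^{-1}\le j+\frac{2u^2k^2}{j-1}\le5uk .$$
The bound $5uk$ is trivial if $j\ge k$.

If $\delta>0$, then $\epsilon\ge4/k$. It follows that $\mathbb E\bar\nu\le40\lceil k\sqrt\delta\rceil$ and
$$\mathbb E\bar\Psi\le\int_0^1\min(k,10\epsilon k/w)\,dw\le\frac kh(1+\log h).$$
If $\delta=0$, then $\bar\nu=\bar\Psi=0$ almost surely.

By Markov's inequality, outside a further event of probability at most $2\eta/3$,
$$\bar r\le s+A\lceil k\sqrt\delta\rceil=\frac kh,\qquad\bar\Psi+|\xi|\le\frac{12}\eta\,\frac kh(1+\log h).$$
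Multiplying (16) by $2h/k$ now yields
$$\log\kappa\ge h\log\rho-2\log(72h^2)-4-\frac{24}\eta(1+\log h).$$
Since $\theta\le20/\kappa$, the result follows for $A$ sufficiently large in terms of $\eta$. ∎

## Appendix F. Proof of Proposition 5

The feasible matrix is built from the kernels of the pencil at Chebyshev nodes. The main task is to show that these kernels span $\mathbb R^m$ with controlled conditioning. Retain $X_0,X_1$ from (11), and put $q=h+1$. The symbols $c_1,c_2,\dots$ denote positive absolute constants.

**Step 1: a Gaussian operator.** Define $\mathcal W:(\mathbb R^k)^{q+1}\to(\mathbb R^m)^q$ by
$$(\mathcal Wy)_i=\sqrt{\tfrac{q-i}q}\,X_1^Ty_i-\sqrt{\tfrac{i+1}q}\,X_0^Ty_{i+1},\qquad i=0,\dots,q-1 .$$
With probability tending to one,
$$\|[X_0;X_1]\|\le3,\qquad\sigma_{\min}(X_0)\ge\frac1{3h},\qquad\sigma_{\min}(\mathcal W)\ge\frac1{4h^2}. \tag{17}$$
The first two bounds follow from the singular value estimate in Appendix E.

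For the third, cut $X_0^T$ and $X_1^T$ into $s\times s$ blocks. This writes $\mathcal W=\sum_\iota A_\iota\otimes\Gamma_\iota$, where the $\Gamma_\iota$ are independent matrices with independent $N(0,1/s)$ entries. The coefficients do not depend on $s$, and direct summation gives
$$\sum_\iota A_\iota^TA_\iota=(1+\tfrac1h)I,\qquad\sum_\iota A_\iota A_\iota^T=(1+\tfrac1q)I .$$

Strong convergence for real Gaussian matrices [17, 1] states that the norm of any fixed polynomial in the $\Gamma_\iota,\Gamma_\iota^T$, with matrix coefficients, converges in probability to the norm of the same polynomial in a free circular family. Applying this to $\beta I-\mathcal W^T\mathcal W$ for a large constant $\beta$ gives convergence of the least singular value.

The free model is estimated as in [1]. A free circular family can be realized as $l_\iota+l_\iota'^*$, where all the $l_\iota,l'_\iota$ are isometries with mutually orthogonal ranges. The operator $\sum A_\iota\otimes l_\iota$ multiplies every norm by $\sqrt{1+1/h}$, while $\sum A_\iota\otimes l_\iota'^*$ has norm $\sqrt{1+1/q}$. The difference of these numbers exceeds $1/(4h^2)$, which proves (17). The rest of the proof is deterministic.

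**Step 2: Chebyshev forms.** Give the homogeneous polynomials of degree $N$ in $(a,b)$ the norm for which
$$e_i^N=\binom Ni^{1/2}a^{N-i}b^i,\qquad i=0,\dots,N,$$
are orthonormal. Then $\|f\|^2$ is $N+1$ times the mean of $|f|^2$ over the unit sphere of $\mathbb C^2$. In particular the norm is rotation invariant. Also
$$a\,e_i^{N-1}=\sqrt{\tfrac{N-i}N}\,e_i^N,\qquad b\,e_i^{N-1}=\sqrt{\tfrac{i+1}N}\,e_{i+1}^N. \tag{18}$$
Write $f(\phi)$ for $f(\cos\phi,\sin\phi)$, and note that $|e_i^N(\phi)|\le1$.

Let $\alpha=\arctan\sqrt2$ and
$$F(a,b)=\frac{(b+w)^{q+1}+(b-w)^{q+1}}{2\sin^{q+1}\alpha},\qquad w^2=\frac{b^2-2a^2}3 .$$
This is a real form of degree $q+1$. It satisfies $F(\phi)=\mathsf T_{q+1}(\sin\phi/\sin\alpha)$, where $\mathsf T_{q+1}$ is the Chebyshev polynomial. On the complex unit sphere,
$$|b|+|w|\le|b|+\sqrt{(2-|b|^2)/3}\le1+1/\sqrt3=\sqrt\rho\,\sin\alpha .$$
Hence $\|F\|\le\sqrt{q+2}\,\rho^{(q+1)/2}$.

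Define $\phi_0,\dots,\phi_q\in(-\alpha,\alpha)$ by $\sin\phi_j=\sin\alpha\,\cos\frac{(2j+1)\pi}{2q+2}$. These are the zeros of $F$. Put
$$f_j=F/(b\cos\phi_j-a\sin\phi_j),\qquad\gamma_j=1/f_j(\phi_j).$$
Rotation invariance and (18) give $\|f_j\|\le\sqrt{q+1}\,\|F\|$. Moreover, $f_j(\phi_j)$ is the derivative of $F(\phi)$ at $\phi_j$, whose modulus is at least $(q+1)\cot\alpha$. Thus
$$\|f_j\|\le c_1h\rho^{h/2},\qquad\sum_j|\gamma_j|\le\sqrt2. \tag{19}$$

Every form $f$ of degree $q$ equals $\sum_j\gamma_jf(\phi_j)f_j$ by Lagrange interpolation. Apply this to $f=ag$ and evaluate at $(a,b)=(0,1)$, where $F\ne0$. The result is
$$\sum_j\gamma_jg(\phi_j)=0\quad\text{for every form $g$ of degree }q-1. \tag{20}$$

**Step 3: the kernels span stably.** Let $B_j=\cos\phi_j\,X_1-\sin\phi_j\,X_0$. Let $\Pi_j$ be the orthogonal projector onto $\ker B_j$, and put $Q=\sum_j\Pi_j$.

Fix $\ell\in\mathbb R^m$ and put $\varrho=(\ell^TQ\ell)^{1/2}$. For each $j$ write $\ell=\Pi_j\ell+B_j^Tz_j$, noting that $\|\Pi_j\ell\|\le\varrho$. On forms of degree $q$ define
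$$L(f)=\sum_j\gamma_jf(\phi_j)z_j .$$
For $g$ of degree $q-1$, (20) gives
$$X_1^TL(ag)-X_0^TL(bg)=\sum_j\gamma_jg(\phi_j)B_j^Tz_j=-\sum_j\gamma_jg(\phi_j)\Pi_j\ell .$$

Set $y_i=L(e_i^q)$ and take $g=e_i^{q-1}$. By (18), the left side is $(\mathcal Wy)_i$. By (19), the right side has norm at most $\sqrt2\varrho$. Hence (17) gives $\|y\|\le4h^2\sqrt{2q}\,\varrho$. Since $z_0=L(f_0)$,
$$\|\ell\|\le\varrho+3\|f_0\|\,\|y\|\le c_2h^{7/2}\rho^{h/2}\varrho .$$
This holds for every $\ell$, so
$$c_2^{-2}h^{-7}\rho^{-h}I\preceq Q\preceq(q+1)I. \tag{21}$$

**Step 4: the scheme.** By (11), $K\tilde G\Pi_j=\lambda_j\tilde Y\Pi_j$ with $\lambda_j=\frac12(1+\tan\phi_j/\tan\alpha)$. Since
$$\frac{|\tan\phi_j|}{\tan\alpha}\le\frac{|\sin\phi_j|}{\sin\alpha}\le\cos\frac\pi{2q+2},$$
each $\lambda_j$ lies in $[c_3h^{-2},1)$.

Take $U=\tau Q\tilde Y^T$ with $\tau>0$. Then
$$T=\tau\sum_j\tilde Y\Pi_j\tilde Y^T,\qquad V=\tau\sum_j\lambda_j\tilde Y\Pi_j\tilde Y^T .$$
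Thus $U$ is feasible for $K$, and $V\succeq c_3h^{-2}T$. By (17) and (21), the condition number of $T$ is at most $c_4h^{10}\rho^h$.

Choose $\tau$ so that $\|T\|=9/2$. Then $T\preceq P$ and $V\succeq c_5h^{-12}\rho^{-h}I$. Since $K\Sigma_dK^T=\frac98I$, Proposition 1 applies with $B=\frac12c_5h^{-12}\rho^{-h}\Sigma_d$ and $\hat\Sigma_p=P-T$. ∎

## Appendix G. Proof of Proposition 6

The theorem of Wendel and Cover [19, 4] is used in the following form. Consider $N$ independent, symmetrically distributed vectors in $\mathbb R^L$, such that almost surely every set of at most $L$ of them is linearly independent. They lie in a common open half space through the origin with probability $\Pr\{\mathrm{Bin}(N-1)<L\}$.

When they do not, Gordan's theorem gives a nontrivial linear relation with nonnegative coefficients. Its support has more than $L$ elements and so spans $\mathbb R^L$. The relation can therefore be perturbed to make every coefficient positive. Hence
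$$\Pr\{\text{a relation with all coefficients positive exists}\}=\Pr\{\mathrm{Bin}(N-1)\ge L\}. \tag{22}$$

Let $K_i$ be the columns of $K$, and let $a_1,\dots,a_n\in\mathbb R^q$ be independent standard Gaussian vectors. The matrices $a_iK_i^T$ satisfy the hypothesis with $L=qk$. Indeed, split any set of at most $qk$ indices into $q$ groups of size at most $k$, and assign a different coordinate vector to each group. The resulting matrices are linearly independent. Some maximal minor is thus a nonzero polynomial in the $a_i$, and is almost surely nonzero.

**Upper bound.** Put $\Omega=G\Sigma_xG^T$ and $q=n-m$. The range of $\tilde G$ has the same law as the kernel of $[a_1\cdots a_n]\Omega^{-1/2}$. By (5), an exact scheme with $\hat\Sigma_d=\operatorname{diag}(w)$ puts the columns of $\operatorname{diag}(w)K^T$ in this range. This means
$$\sum_iw_i\Omega_{ii}^{-1/2}a_iK_i^T=0 .$$
Apply (22) with $N=n$ and $L=k(n-m)$.

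**Lower bound.** Let $Y_0=Y-Y\Sigma_xG^T\Omega^{-1}G$ and $\Omega_0=Y_0\Sigma_xY_0^T\succ0$. Since $Y_0\Sigma_xG^T=0$, the Gaussian matrices $Y_0C$ and $\tilde G$ are independent. From (1),
$$Y-KG=K\Sigma_d\Omega^{-1}G+Y_0 .$$

Suppose there are positive numbers $w_0,w_1,\dots,w_n$ and a matrix $U$ with
$$\tilde GU=\operatorname{diag}(w)K^T,\qquad Y_0CU=w_0I, \tag{23}$$
where $w=(w_1,\dots,w_n)$. Then
$$V=K\operatorname{diag}(w)K^T\succ0,\qquad T-V=K\Sigma_d\Omega^{-1}\operatorname{diag}(w)K^T+w_0I\succ0 .$$
Both are symmetric, because $\Sigma_d$ and $\Omega$ are diagonal. Rescale $U$, $w$ and $w_0$ so that $T\preceq P$. Proposition 1(2) then gives an exact scheme with $\hat\Sigma_d=\operatorname{diag}(w)$.

Now put $q=n+k-m$. The range of $[\tilde G;Y_0C]$ has the same law as the kernel of
$$\big[\,[a_1\cdots a_n]\Omega^{-1/2}\ \ \ A_0\Omega_0^{-1/2}\,\big],$$
where $A_0$ is an independent $q\times k$ standard Gaussian matrix. Thus (23) is solvable with the probability that
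$$\sum_iw_i\Omega_{ii}^{-1/2}a_iK_i^T+w_0A_0\Omega_0^{-1/2}=0$$
has a positive solution. The last matrix has a symmetric density on $\mathbb R^{q\times k}$, so (22) applies with $N=n+1$ and $L=k(n+k-m)$.

The limits follow from the law of large numbers. ∎

## References

1. A. S. Bandeira, M. T. Boedihardjo and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023), pp. 419–487.
2. G. Bergqvist and P. J. Forrester, *Rank probabilities for real random N×N×2 tensors*, Electron. Commun. Probab., 16 (2011), pp. 630–637.
3. A. Cohen, *All admissible linear estimates of the mean vector*, Ann. Math. Statist., 37 (1966), pp. 458–463.
4. T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electron. Comput., 14 (1965), pp. 326–334.
5. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, vol. 1, North-Holland, 2001, pp. 317–366.
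6. P. J. Forrester and A. Mays, *Pfaffian point process for the Gaussian real generalised eigenvalue problem*, Probab. Theory Related Fields, 154 (2012), pp. 1–47.
7. C. He, A. J. Laub and V. Mehrmann, *Placing plenty of poles is pretty preposterous*, preprint, TU Chemnitz-Zwickau, 1995.
8. J. Kaipio and E. Somersalo, *Statistical inverse problems: discretization, model reduction and inverse crimes*, J. Comput. Appl. Math., 198 (2007), pp. 493–504.
9. M. C. Kennedy and A. O'Hagan, *Bayesian calibration of computer models*, J. R. Stat. Soc. Ser. B, 63 (2001), pp. 425–464.
10. C. Lieberman and K. Willcox, *Goal-oriented inference: approach, linear theory, and application to advection diffusion*, SIAM J. Sci. Comput., 34 (2012), pp. A1880–A1904.
11. H. C. Lie, J. Scheffels and E. Ullmann, *Error bounds for approximate posteriors from likelihood-informed reduced-order models*, arXiv:2606.00274, 2026.
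12. G. M. Mathews and J. Vial, *Overcoming model simplifications when quantifying predictive uncertainty*, arXiv:1703.07198, 2017.
13. V. Mehrmann and H. Xu, *An analysis of the pole placement problem. I. The single-input case*, Electron. Trans. Numer. Anal., 4 (1996), pp. 89–105.
14. A. P. Mullhaupt and K. S. Riedel, *Exponential condition number of solutions of the discrete Lyapunov equation*, IEEE Trans. Signal Process., 52 (2004); arXiv:1803.04046.
15. C. R. Rao, *Estimation of parameters in a linear model*, Ann. Statist., 4 (1976), pp. 1023–1037.
16. F. Schneider and T. Helin, *Optimal approximation error approach in Bayesian inverse problems*, arXiv:2610.38434, 2026.
17. H. Schultz, *Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases*, Probab. Theory Related Fields, 131 (2005), pp. 261–309.
18. A. Spantini, T. Cui, K. Willcox, L. Tenorio and Y. Marzouk, *Goal-oriented optimal approximations of Bayesian linear inverse problems*, SIAM J. Sci. Comput., 39 (2017); arXiv:1607.01881.
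19. J. G. Wendel, *A problem in geometric probability*, Math. Scand., 11 (1962), pp. 109–111.
20. W. M. Wonham, *On pole assignment in multi-input controllable linear systems*, IEEE Trans. Automat. Control, 12 (1967), pp. 660–665.
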